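# The Worst-Case Cost of Approximating Euclidean Magnitude with Nonnegative Weights Is √2 per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric magnitude measures the effective size of a point cloud through a system of signed weights. Fast heuristics replace these weights by nonnegative ones, or replace the cloud by a small subset. We determine what this costs in the worst case. The best value obtainable with nonnegative weights is the maximum diversity, and we prove that the largest ratio of magnitude to maximum diversity in $\mathbb R^D$ is $2^{D/2}$, up to a factor polynomial in $D$. The proof shows that magnitude agrees, within this ratio, with a multiple of the volume of a union of balls. Up to polynomial factors, $2^{D/2}$ is also the worst-case ratio of the Iterative Normalization algorithm, and the best ratio with which a submodular function can approximate magnitude. A subset whose size is at most the magnitude, rounded up, always achieves this ratio. For $D\ge3$ and $n$ large in terms of $D$, there are $n$-point sets of bounded magnitude on which $n^{1/D}$ points do no better. Finally, for $n$ points in any dimension, we bound magnitude in terms of maximum diversity and $n$, optimally up to a constant in the exponent.

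## 1 Introduction

Magnitude assigns to a metric space a number that behaves like a count of its distinguishable points (Leinster 2013). For a point cloud $X\subset\mathbb R^D$, it is the sum of the weights $w$ that solve $\zeta w=\mathbf 1$, where $\zeta_{xy}=e^{-|x-y|}$. In machine learning it has been used to evaluate representations (Limbeck et al. 2024) and to study generalization (Andreeva et al. 2023).

Solving this dense system is expensive, and Andreeva et al. (2025) proposed cheaper routes. Their Iterative Normalization algorithm maintains positive weights, although the true weights may be negative. Their greedy and discrete center algorithms keep a small subset of the points. They proved that magnitude is submodular on the line, which gives a guarantee for the greedy algorithm there, and that it is not submodular in high dimension. Otherwise the evidence for these methods is experimental. This leaves open how far they can be from the true magnitude.

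An older question lies behind this one. Restricting the variational formula for magnitude to nonnegative weights gives the *maximum diversity* $\mathrm{Div}(X)$. Meckes (2015) used a theorem of potential theory to show that

$$\kappa_D=\sup_{X\subset\mathbb R^D}\frac{\mathrm{Mag}(X)}{\mathrm{Div}(X)}$$

is finite, and deduced that magnitude determines Minkowski dimension. His argument gives no value for $\kappa_D$, and we know of no earlier estimate of its growth.

**Our contributions.** We prove that there are absolute constants $c,C>0$ with

$$c\,D^{-5/6}\,2^{D/2}\;\le\;\kappa_D\;\le\;C\,D^{1/3}\,2^{D/2}.$$

The upper bound (Section 3.1) places a multiple of the volume of a neighborhood of $X$ between $\mathrm{Mag}(X)$ and $CD^{1/3}2^{D/2}\,\mathrm{Div}(X)$. The lower bound (Section 3.2) comes from points on nearly coincident spheres.

When the dimension is large compared with $\log n$, a bound in terms of the number $n$ of points is more useful. Section 3.3 shows that $\log\mathrm{Mag}=O\big((1+\log\mathrm{Div})^{2/3}(\log n)^{1/3}\big)$ in every dimension, and that this is optimal up to the constant.

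Section 4 applies these results to algorithms. Iterative Normalization converges to maximum diversity, so its worst-case ratio in the limit is exactly $\kappa_D$. Up to polynomial factors, the same ratio is optimal among all submodular surrogates for magnitude. It is also achieved by small subsets, and for $D\ge3$ and large $n$ it cannot always be improved by keeping $n^{1/D}$ points.

Section 2 fixes notation and Section 5 discusses earlier work. The proofs are in the appendix.

## 2 Technical Background

Throughout, $s=(D+1)/2$, $B_r$ is the closed ball of radius $r$ about the origin, and $\omega_D=\mathrm{vol}(B_1)$. The letters $c,C$ denote positive absolute constants, and $C_D$ may depend on $D$. Their values may change between occurrences.

### 2.1 Metric Magnitude and Maximum Diversity

The *energy* of a finite signed measure $\mu$ on $\mathbb R^D$ is $E(\mu)=\iint e^{-|x-y|}\,d\mu(x)\,d\mu(y)$.

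**Definition.** For a nonempty compact $X\subset\mathbb R^D$, $\mathrm{Mag}(X)$ is the supremum of $\mu(X)^2/E(\mu)$ over nonzero finitely supported signed measures on $X$. The maximum diversity $\mathrm{Div}(X)$ is the supremum of the same ratio over probability measures on $X$.

For finite $X$, the matrix $\zeta$ is positive definite and $\mathrm{Mag}(X)=\mathbf 1^T\zeta^{-1}\mathbf 1$. Both quantities increase under inclusion, and $1\le\mathrm{Div}(X)\le\mathrm{Mag}(X)$. Also $\mathrm{Div}(X)\le e^{\operatorname{diam}X}$ (Meckes 2015, Sections 3 and 4).

### 2.2 The Fourier Form of the Energy

With $\hat\mu(\xi)=\int e^{-ix\cdot\xi}d\mu(x)$, we have (Meckes 2015, Section 5)

$$E(\mu)=\frac{D!\,\omega_D}{(2\pi)^D}\int|\hat\mu(\xi)|^2(1+|\xi|^2)^{-s}\,d\xi.\tag{1}$$

For a Schwartz function $h$, put

$$\|h\|^2=\frac{1}{D!\,\omega_D(2\pi)^D}\int|\hat h(\xi)|^2(1+|\xi|^2)^{s}\,d\xi .$$

Cauchy–Schwarz gives $(\int h\,d\mu)^2\le\|h\|^2E(\mu)$. Hence

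$$h\ge1\text{ on }X\ \Rightarrow\ \mathrm{Div}(X)\le\|h\|^2,\qquad h=1\text{ on }X\ \Rightarrow\ \mathrm{Mag}(X)\le\|h\|^2.\tag{2}$$

### 2.3 Bessel Functions

For $\nu>0$, let $b_\nu=\max_{x\ge0}|J_\nu(x)|$. Landau (2000) proved that $b_\nu\le\nu^{-1/3}$. We fix the radius

$$R=\frac{\sqrt3}{2}\,s=\frac{\sqrt3}{4}(D+1).$$

Debye's formula (DLMF 10.19.3) gives $J_s(R)^2\sim(e/3)^s/(\pi s)$ as $s\to\infty$. Also $J_s(R)>0$, because $J_s$ has no zero in $(0,s]$. So for all $D\ge1$,

$$\big(b_s/J_s(R)\big)^2\le C\,s^{1/3}(3/e)^s.\tag{3}$$

## 3 Comparing Magnitude with Maximum Diversity

We bound magnitude by a volume, and that volume by maximum diversity. We then construct sets on which both steps are nearly tight.

### 3.1 Approximation via volume

**Theorem 1.** *For every nonempty compact $X\subset\mathbb R^D$ and every $r>0$ with $J_s(r)\ne0$,*

$$\mathrm{Mag}(X)\le\Big(\frac{b_s}{J_s(r)}\Big)^2\,\frac{\mathrm{vol}(X+B_r)}{D!\,\omega_D}.$$

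The first factor equals $1$ at the point $r_*=s+O(s^{1/3})$ where $J_s$ is largest. Together with Leinster's (2013) lower bound, this gives

$$\mathrm{vol}(X)\le D!\,\omega_D\,\mathrm{Mag}(X)\le\mathrm{vol}(X+B_{r_*}).$$

For the comparison with diversity, the smaller radius $R$ is the right one. Define

$$V(X)=\Big(\frac{b_s}{J_s(R)}\Big)^2\,\frac{\mathrm{vol}(X+B_R)}{D!\,\omega_D}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, with $U_D=C\,D^{1/3}2^{D/2}$, every nonempty compact $X\subset\mathbb R^D$ satisfies*

$$\mathrm{Div}(X)\le\mathrm{Mag}(X)\le V(X)\le U_D\,\mathrm{Div}(X).$$

To prove the last inequality, we weight each point of $X$ by the volume of its Voronoi cell inside $X+B_R$. A parallelogram identity bounds the probability that two points drawn from these weights are close.

### 3.2 A worst-case point set

**Theorem 3.** *Let $M=2(9e/8)^{D/2}$. There is an absolute constant $c>0$ such that, with $L_D=c\,D^{-5/6}2^{D/2}$, the following holds. For every $D\ge3$ and every $n\ge n_0(D)$, there is an $n$-point set $X\subset B_R$ with $\mathrm{Mag}(X)\ge L_DM$ such that:*

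*(a) $\mathrm{Div}(X)\le M$;*

*(b) $X$ is a union of at most $D/2$ sets, each of magnitude at most $M$;*

*(c) every subset of $X$ with at most $n^{1/D}$ points has magnitude at most $M$.*

The points lie on about $D/2$ concentric spheres of almost equal radii. Nonnegative weights and small subsets effectively see only one sphere. Signed weights on the whole set can form high-order differences between the spheres, and these cancel almost all of the energy.

Theorems 2 and 3(a) give the main result. For $D\le2$ the lower bound follows from $\kappa_D\ge1$.

**Corollary 4.** *For all $D\ge1$, $\;c\,D^{-5/6}2^{D/2}\le\kappa_D\le C\,D^{1/3}2^{D/2}$. In particular, $\kappa_D^{1/D}\to\sqrt2$.*

### 3.3 Bounds independent of the dimension

**Theorem 5.** *(a) If $X$ consists of $n\ge2$ points in a Euclidean space of any dimension, then*

$$\log\mathrm{Mag}(X)\le C\,\big(1+\log\mathrm{Div}(X)\big)^{2/3}(\log n)^{1/3}.$$

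*(b) For all $n$ larger than an absolute constant and all $1\le\delta\le\log n$, there is a set $X\subset\mathbb R^n$ of at most $n$ points with*

$$\log\mathrm{Div}(X)\le\delta,\qquad\log\mathrm{Mag}(X)\ge c\,\delta^{2/3}(\log n)^{1/3}.$$

*(c) There is an absolute $\alpha>0$ such that, for large $n$, the supremum of $\mathrm{Mag}/\mathrm{Div}$ over Euclidean sets of at most $n$ points lies between $n^\alpha$ and $n^{1-\alpha}$.*

Thus magnitude is $n^{o(1)}$ exactly when maximum diversity is $n^{o(1)}$. Still, maximum diversity can stay bounded while magnitude grows like $\exp(c(\log n)^{1/3})$.

## 4 Applications to Approximation Algorithms

### 4.1 Iterative Normalization Algorithm

The algorithm of Andreeva et al. (2025) starts from $w^{(0)}=\mathbf 1$ and sets $w_i^{(k+1)}=w_i^{(k)}/(\zeta w^{(k)})_i$. Its estimate of magnitude is $m_k=\sum_iw_i^{(k)}$.

**Theorem 6.** *For every $n$-point Euclidean set $X$, the sequence $m_1,m_2,\dots$ is nondecreasing, and for $k\ge2$,*

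$$\Big(1-\frac{1+2\log n}{k-1}\Big)\mathrm{Div}(X)\le m_k\le\mathrm{Div}(X).$$

*The limit equals $\mathrm{Mag}(X)$ if and only if $\zeta^{-1}\mathbf 1$ is nonnegative.*

So $O(\log n)$ iterations always come within a factor $2U_D$ of magnitude. On the sets of Theorem 3, every $m_k$ with $k\ge1$ is too small by a factor of at least $L_D$. By Theorem 5(c), the error can also be polynomial in $n$.

### 4.2 Subset selection and discrete centers

In the discrete center hierarchy of Andreeva et al. (2025), the level $S_1\subseteq X$ has pairwise distances greater than $1$, and every point of $X$ is within distance $1$ of it. Higher levels are subsets of $S_1$.

**Corollary 7.** *(a) Every nonempty finite $X\subset\mathbb R^D$ has a subset $S$ of at most $\lceil\mathrm{Mag}(X)\rceil$ points with $\mathrm{Mag}(S)\ge\mathrm{Mag}(X)/(2U_D)$. Also $\mathrm{Mag}(S_1)\ge\mathrm{Mag}(X)/(e^2U_D)$.*

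*(b) For $D\ge3$ and $n$ large in terms of $D$, there is an $n$-point set $X\subset\mathbb R^D$ with $\mathrm{Mag}(X)\le C_D$ on which every subset $S$ of at most $n^{1/D}$ points has $\mathrm{Mag}(S)\le\mathrm{Mag}(X)/L_D$. These subsets include all the levels $S_1,S_2,\dots$.*

Part (b) holds for every selection rule, greedy or otherwise.

### 4.3 Approximation by submodular functions

The volume of a union of balls is a coverage function of the centers. So $V$, with $V(\emptyset)=0$, is monotone and submodular. It is nearly the best submodular approximation to magnitude.

**Corollary 8.** *On finite subsets of $\mathbb R^D$, $\mathrm{Mag}\le V\le U_D\,\mathrm{Mag}$. Conversely, let $D\ge3$ and suppose that $f$ is submodular, or merely subadditive, on these subsets, with $\mathrm{Mag}\le f\le A\cdot\mathrm{Mag}$. Then $A\ge2L_D/D$.*

The function $V$ is also cheap to estimate. The algorithm of Karp, Luby and Madras (1989) estimates the volume of a union of $n$ sets of known volume within a factor $1\pm\varepsilon$, with probability $3/4$, using $O(n/\varepsilon^2)$ samples and membership tests (see Bringmann and Friedrich 2010). For balls each of these costs $O(D)$ real operations. Hence an $O(U_D)$-approximation of magnitude can be found, with that probability, in time $O(nD)$.

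## 5 Related work

The closest earlier result is the finiteness of $\kappa_D$ (Meckes 2015, Section 6), which rests on a comparison of Bessel capacities from Adams and Hedberg (1996). Our proof does not use it. Dajani (2026) studies the maximum diversity of disks and three-dimensional balls. Huntsman, Thomas and Ukawu (2026) point out that Iterative Normalization cannot reproduce negative weights and that greedy selection lacks guarantees.

Barceló and Carbery (2018) proved that $t^{-D}\mathrm{Mag}(tX)\to\mathrm{vol}(X)/(D!\,\omega_D)$. Theorem 1 is a non-asymptotic form of their upper bound. Their work and that of Willerton (2020) on odd-dimensional balls involve normal derivatives on the boundary sphere, which suggested the construction in Theorem 3.

Meckes (2020) bounded the magnitude of a convex body by its intrinsic volumes. That yields a bound like Theorem 5(a) with the diameter in place of $\log\mathrm{Div}$. Our proof uses the classical representation of the exponential kernel by random hyperplanes (Switzer 1965). The polynomial construction in Theorem 5(b) is in the spirit of Borwein, Erdélyi and Kós (1999).

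The update in Iterative Normalization is a known multiplicative method for nonnegative least squares (Daube-Witherspoon and Muehllehner 1986). The proof of Theorem 6 adapts the entropy argument of Eggermont (1990).

## 6 Conclusion

Nonnegative weights, small subsets and submodular surrogates all approximate magnitude in $\mathbb R^D$ with the same worst-case exponential loss, $\sqrt2$ per dimension. The lower bounds concern these three kinds of approximation, and do not restrict algorithms that use signed weights on all the points. We have not determined the power of $D$ in $\kappa_D$, or the best exponent in Theorem 5(c).

## Appendix: Proofs of theorems

### Proof of Theorem 1

Define a bounded function on $\mathbb R^D$, supported in $B_r$, by

$$\psi(x)=\int_{\mathbb R}\mathbf 1\{|x|^2+z^2\le r^2\}\cos z\,dz .$$

Then $\hat\psi(\xi)$ is the Fourier transform of the ball of radius $r$ in $\mathbb R^{D+1}$, evaluated at $(\xi,1)$. Therefore

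$$\hat\psi(\xi)=(2\pi r)^s\,(1+|\xi|^2)^{-s/2}\,J_s\big(r\sqrt{1+|\xi|^2}\big).$$

Let $\mu$ be a finitely supported signed measure on $X$, and put $f=\mu*\psi$. This function is supported in $X+B_r$, and $\int f=\mu(X)(2\pi r)^sJ_s(r)$. By Plancherel's theorem and (1),

$$\int f^2\le(2\pi r)^{2s}\,b_s^2\,\frac{E(\mu)}{D!\,\omega_D}.$$

The theorem follows from $(\int f)^2\le\mathrm{vol}(X+B_r)\int f^2$. ∎

### Proof of Theorem 2

Only the last inequality remains to be proved. For $0<\lambda<1$, put

$$r_\lambda=R\lambda\sqrt{\frac{8}{1-\lambda}},\qquad\rho_\lambda=R\sqrt{\frac{(1+\lambda)^3}{1-\lambda}}.$$

**Lemma 9.** *Suppose that $|x-x'|\le r_\lambda$ and $|v|,|v'|\le R$. Put $y=x+v$, $z=x-\lambda v$, $y'=x'+v'$ and $z'=x'-\lambda v'$. Then $|y'-z|\le\rho_\lambda$ or $|y-z'|\le\rho_\lambda$.*

*Proof.* The vectors $y'-z$ and $y-z'$ have sum $(1+\lambda)(v+v')$ and difference $2(x'-x)+(1-\lambda)(v'-v)$. Let $d=|v'-v|$, so that $|v+v'|^2\le4R^2-d^2$. The parallelogram law gives

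$$\begin{aligned}2|y'-z|^2+2|y-z'|^2&\le(1+\lambda)^2(4R^2-d^2)+\big(2r_\lambda+(1-\lambda)d\big)^2\\&=4(1+\lambda)^2R^2+4r_\lambda^2+4(1-\lambda)r_\lambda d-4\lambda d^2\\&\le(1+\lambda)^2\big(4R^2+r_\lambda^2/\lambda\big)=4\rho_\lambda^2 .\end{aligned}$$

The last inequality maximizes over $d$. ∎

Let $Y=X+B_R$. Draw $y,y'$ independently and uniformly from $Y$. Let $x,x'$ be their nearest points in $X$, with ties broken lexicographically. Then $x,x'$ are independent, with a common law $p$ on $X$.

Apply Lemma 9 with $v=y-x$ and $v'=y'-x'$. The point $z$ depends only on $y$, and $z'$ only on $y'$. So each of the two alternatives has probability at most $\omega_D\rho_\lambda^D/\mathrm{vol}(Y)$. The map $\lambda\mapsto r_\lambda$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$, and hence

$$\frac1{\mathrm{Div}(X)}\le E(p)=\int_0^\infty e^{-r}\,\mathbb P(|x-x'|\le r)\,dr\le\frac{2\omega_D}{\mathrm{vol}(Y)}\,I,\tag{4}$$

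where $I=\int_0^1e^{-r_\lambda}\rho_\lambda^D\,\frac{dr_\lambda}{d\lambda}\,d\lambda$.

Since $r_\lambda=s\sqrt6\,\lambda/\sqrt{1-\lambda}$ and $D/2=s-1/2$,

$$I=sR^D\int_0^1e^{s\varphi(\lambda)}\frac{\sqrt6\,(2-\lambda)}{2(1-\lambda)(1+\lambda)^{3/2}}\,d\lambda,\qquad\varphi(\lambda)=\log\frac{(1+\lambda)^3}{1-\lambda}-\frac{\sqrt6\,\lambda}{\sqrt{1-\lambda}}.$$

The integral converges for every $s\ge1$. We have

$$\varphi'(\lambda)=\frac{2(2-\lambda)}{(1-\lambda)^{3/2}}\left(\frac{\sqrt{1-\lambda}}{1+\lambda}-\frac{\sqrt6}{4}\right).$$

The bracket has negative derivative and vanishes at $\lambda=1/3$. So $\varphi$ has a unique maximum there, which is nondegenerate, and $e^{\varphi(1/3)}=32/(9e)$. Laplace's method gives $I\le C\sqrt s\,R^D(32/(9e))^s$.

Stirling's formula gives $R^D/D!\le Cs^{-1/2}(3e^2/16)^s$. Combining these bounds with (3) and (4),

$$\frac{V(X)}{\mathrm{Div}(X)}\le C\,s^{1/3}\Big(\frac3e\cdot\frac{32}{9e}\cdot\frac{3e^2}{16}\Big)^s=C\,s^{1/3}\,2^s .\qquad∎$$

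### Proof of Theorem 3

**Step 1: a test function.** For $0<r\le R$, let $h_r(x)=\exp\big((r^2-|x|^2)/(3s)\big)$. Since $R^2/(3s)=s/4$,

$$|\hat h_r(\xi)|^2\le e^{s/2}(3\pi s)^De^{-3s|\xi|^2/2}.$$

We use $1+|\xi|^2\le2e^{(|\xi|^2-1)/2}$, the identity $D!\,\omega_D=2^D\pi^{(D-1)/2}\Gamma(s)$, and the bound $\Gamma(s)\ge\sqrt{2\pi}\,s^{D/2}e^{-s}$. They give

$$\|h_r\|^2\le\frac{2^s(3s/2)^D(\pi/s)^{D/2}}{D!\,\omega_D}\le\sqrt e\,\Big(\frac{9e}{8}\Big)^{D/2}=\frac{\sqrt e}{2}M<M.\tag{5}$$

By (2), every finite subset of $B_R$ has maximum diversity at most $M$. Likewise, every finite subset of a sphere $\{|x|=r\}$ with $r\le R$ has magnitude at most $M$.

**Step 2: a radial profile of small energy.** If $\hat\mu(\xi)=F(|\xi|)$, then (1), normalized by $E(\delta_0)=1$, reads $E(\mu)=\mathcal E(F)$. Here

$$\mathcal E(F)=\frac2\beta\int_0^\infty F(k)^2\,k^{D-1}(1+k^2)^{-s}\,dk,$$

and $\beta$ is the beta function value $\mathrm B(D/2,1/2)$. Let $\Lambda_\alpha(x)=\Gamma(\alpha+1)(2/x)^\alpha J_\alpha(x)$, so that $\Lambda_\alpha(0)=1$. Choose

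$$N=\lfloor D/8\rfloor,\qquad a=\lfloor s\rfloor-2N-1,\qquad\nu=D/2-a .$$

For $D\ge3$ we have $a\ge1$ and $\nu\ge1/2$.

Let $p(x)=P_N^{(a-1,0)}(1-2x)\big/\binom{N+a-1}{N}$, where $P_N^{(a-1,0)}$ is the Jacobi polynomial. Its standard normalization (DLMF 18.3 and 18.6) gives

$$p(0)=1,\qquad\int_0^1p(x)^2x^{a-1}dx=\frac{1}{(2N+a)\binom{N+a-1}{N}^2}.$$

Define the polynomial $P(y)=(1+y)^Np\big(y/(1+y)\big)$, which has degree at most $N$, and set

$$F(k)=P(k^2)\,\Lambda_\nu(Rk).$$

Then $F(0)=1$. We bound $|J_\nu|$ by $b_\nu$ and substitute $x=k^2/(1+k^2)$. This gives

$$\mathcal E(F)\le\frac{b_\nu^2\,\Gamma(\nu+1)^2(2/R)^{2\nu}}{\beta}\int_0^1p(x)^2x^{a-1}(1-x)^{s-a-2N-1}dx .$$

The last exponent is $s-\lfloor s\rfloor\ge0$, so that factor can be dropped.

Both $\nu$ and $a$ equal $D/4+O(1)$, and $N=D/8+O(1)$. By Stirling's formula, up to absolute constant factors,

$$\Gamma(\nu+1)^2(2/R)^{2\nu}\asymp D\Big(\frac{2}{\sqrt3\,e}\Big)^{D/2},\qquad(2N+a)\binom{N+a-1}{N}^2\asymp\Big(\frac{27}{4}\Big)^{D/4},\qquad\beta\asymp D^{-1/2}.$$

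With $b_\nu^2\le CD^{-2/3}$, we obtain

$$\mathcal E(F)\le C\,D^{5/6}\Big(\frac4{9e}\Big)^{D/2}.\tag{6}$$

**Step 3: realizing the profile on spheres.** The uniform probability measure $\sigma_r$ on $\{|x|=r\}$ has Fourier transform $u(r,|\xi|)$, where $u(r,k)=\Lambda_{D/2-1}(rk)$. Bessel's equation and the standard recurrence give

$$-\Big(\partial_r^2+\frac{D-1}{r}\partial_r\Big)u=k^2u,\qquad\Big(1+\frac r{2\alpha}\partial_r\Big)\Lambda_\alpha(rk)=\Lambda_{\alpha-1}(rk).$$

Applying the polynomial $P$ of the first operator to $u$ multiplies it by $P(k^2)$. Then $a-1$ operators of the second kind lower the index from $D/2-1$ to $\nu$. So there are real numbers $c_j$, independent of $k$, with

$$F(k)=\sum_{j=0}^qc_j\,\partial_r^ju(R,k),\qquad q=2N+a-1=\lfloor s\rfloor-2\le\frac{D-3}{2}.$$

Replace each derivative by the backward difference quotient of step $\eta$, where $q\eta\le R/2$. The resulting function $F_\eta$ is the profile of a signed measure

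$$\mu_\eta=\sum_{i=0}^q\gamma_i\,\sigma_{R-i\eta},\qquad\sum_i|\gamma_i|\le C_D\,\eta^{-q}\quad(\eta\le1).$$

As $\eta\to0$, we have $F_\eta\to F$ pointwise. In particular, the total mass $F_\eta(0)$ of $\mu_\eta$ tends to $1$.

Every derivative of $\Lambda_\alpha(x)$ is $O(x^{-\alpha-1/2})$ as $x\to\infty$. A $j$th difference quotient is an average of values of $\partial_r^ju$ with $r\in[R/2,R]$. Hence $|F_\eta(k)|\le C_D(1+k)^{q-(D-1)/2}$, and the integrand of $\mathcal E(F_\eta)$ is at most $C_D(1+k)^{2q-D-1}\le C_D(1+k)^{-4}$. Dominated convergence gives $E(\mu_\eta)\to\mathcal E(F)$.

**Step 4: the point set.** Take $\eta=n^{-1/(D-1)}$. Replace each $\sigma_{R-i\eta}$ by the empirical measure of $n'=\lfloor n/(q+1)\rfloor$ independent samples from it. The resulting measure $\tilde\mu$ has the same mass as $\mu_\eta$, and

$$\mathbb E\,E(\tilde\mu)\le E(\mu_\eta)+\frac1{n'}\sum_i\gamma_i^2\le E(\mu_\eta)+C_D\,n^{2q/(D-1)-1}.$$

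The last term tends to $0$. So for large $n$, some outcome has $\tilde\mu(\mathbb R^D)^2/E(\tilde\mu)\ge1/(2\mathcal E(F))$.

Let $X$ be the support of this outcome, padded to $n$ points on the outer sphere. By (6),

$$\mathrm{Mag}(X)\ge c\,D^{-5/6}(9e/4)^{D/2},$$

which is $L_DM$ for a suitable constant in $L_D$. The set lies on $q+1\le D/2$ spheres, so Step 1 gives (a) and (b).

**Step 5: small subsets.** Let $S\subseteq X$ have $m\le n^{1/D}$ points, and put $\theta=(q+1)\eta$. We may assume that $\theta\le1$.

Let $\chi$ be the convolution of the indicator of $S+B_{2\theta}$ with a standard mollifier supported in $B_\theta$. Then $\chi=1$ on $S$. It is supported in $S+B_{3\theta}$, and its derivatives of order $j\le D+1$ are at most $C_D\theta^{-j}$.

Put $g=(1-h_R)\chi$, so that $h_R+g=1$ on $S$. The support of $\chi$ is within $4\theta$ of the sphere $\{|x|=R\}$, so $|1-h_R|\le C_D\theta$ there. By the product rule, the derivatives of $g$ of order $j\le D+1$ are at most $C_D\theta^{1-j}$. The support of $g$ has volume at most $C_Dm\theta^D$. Cauchy–Schwarz on the Fourier side now gives

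$$\|g\|^2\le C_D\|g\|_{L^2}\|g\|_{H^{D+1}}\le C_D\,m\theta^D\cdot\theta\cdot\theta^{-D}\le C_D\,n^{1/D-1/(D-1)}.$$

This tends to $0$ uniformly in $S$. By (5), $\|h_R+g\|^2\le M$ for large $n$, and (2) gives (c). ∎

### Proof of Theorem 5

Write $\ell=\log n$.

**(a)** Take a Poisson process of atoms $(g,t)\in\mathbb R^D\times\mathbb R$ whose intensity is $\sqrt{\pi/2}$ times the product of standard Gaussian measure and Lebesgue measure. An atom *separates* $x$ and $y$ if $t$ lies between $g\cdot x$ and $g\cdot y$. The number of such atoms is Poisson with mean $|x-y|$.

The atoms cut $X$ into cells, and two points share a cell with probability $e^{-|x-y|}$. Let $\mathcal N(Y)$ be the number of cells that meet $Y\subseteq X$. For a signed measure $\mu$ on $X$, Cauchy–Schwarz and Jensen's inequality give

$$E(\mu)=\mathbb E\sum_{\text{cells }Q}\mu(Q)^2\ge\frac{\mu(X)^2}{\mathbb E\,\mathcal N(X)}.$$

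Therefore

$$\mathrm{Mag}(X)\le\mathbb E\,\mathcal N(X)\le n.\tag{7}$$

Put $\delta=1+\log\mathrm{Div}(X)$, and take a maximal subset of $X$ with pairwise distances greater than $\delta$. If it has $m$ points, the uniform measure on it shows that $1/\mathrm{Div}(X)\le1/m+e^{-\delta}$. So $m\le2\,\mathrm{Div}(X)$, and $X$ is covered by that many balls of radius $\delta$.

Let $Y$ be the part of $X$ in one such ball. The law of the cells is translation invariant, so we may center the ball at $0$. The cell of $y\in Y$ is determined by the set of atoms that separate $y$ from $0$. Hence $\mathcal N(Y)\le1+\sum_{k\ge1}N_k$, where $N_k$ counts the sets of $k$ atoms that all separate one common $y\in Y$ from $0$.

For such a set, $|(t_1,\dots,t_k)|\le\max_{y\in Y}|Gy|$, where $G$ is the matrix with rows $g_1,\dots,g_k$. The formula for factorial moments of a Poisson process gives

$$\mathbb EN_k\le\frac{(\pi/2)^{k/2}\,\omega_k}{k!}\;\mathbb E\max_{y\in Y}|Gy|^k,$$

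where $G$ is now a standard Gaussian matrix.

Let $T=\max_y|Gy|^2/(4\delta^2)$. Then $\mathbb Ee^T\le n2^{k/2}$. The function $x\mapsto(\log x+k/2)^{k/2}$ is concave on $[1,\infty)$, so Jensen's inequality gives $\mathbb ET^{k/2}\le(\ell+k)^{k/2}$. Using $\omega_k\le(2\pi e/k)^{k/2}$ and $k!\ge(k/e)^k$, we get

$$\mathbb EN_k\le\Big(\frac{C\delta}{k}\Big)^k+\Big(\frac{C\delta\sqrt\ell}{k^{3/2}}\Big)^k .$$

For $A>0$ we have $\sum_k(A/k)^k\le e^A$, and so $\sum_k(A/k^{3/2})^k\le\exp(\tfrac32A^{2/3})$. Since $\delta\le1+\ell\le3\ell$, it follows that $\mathbb E\,\mathcal N(Y)\le\exp(C\delta^{2/3}\ell^{1/3})$. Summing over the at most $e^\delta$ balls and using (7) proves (a).

**(b)** Let $m=\lfloor\ell/7\rfloor$ and $\rho=\delta/14$. For $\ell\ge7$ we have $m\ge\ell/14\ge\rho$. Put $K=400^m$. Let $X$ consist of the origin, which forms layer $0$, and the points

$$\rho\sqrt{j/m}\;e_{j,i}\qquad(1\le j\le m,\ 1\le i\le K),$$

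where the $e_{j,i}$ are orthonormal and $j$ indexes the layer. Then $X$ has $1+mK\le e^{7m}\le n$ points. Its diameter is $\sqrt2\rho$, so $\log\mathrm{Div}(X)\le\delta$.

Put $A=\rho^{2/3}m^{1/3}\le m$ and $\varepsilon=(A/2m)^2\le1/4$. With $T_m$ the Chebyshev polynomial, define

$$p(x)=\sum_{j=0}^mw_jx^j=T_m\Big(\frac{2x}{1-\varepsilon}-1\Big)\Big/\,T_m\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big).$$

Then $p(1)=1$ and $|p|\le1$ on $[0,1]$. On $[0,1-\varepsilon]$ we have $|p|\le2e^{-2m\sqrt\varepsilon}=2e^{-A}$. On the complex unit circle, the argument of $T_m$ has modulus at most $5$, so $|p|\le11^m$. Parseval's identity then gives $\sum_jw_j^2\le121^m$.

Let $\mu$ spread the weight $w_j$ uniformly over layer $j$. Its total mass is $1$. Distinct points in layers $j$ and $j'$ are at distance $\rho\sqrt{(j+j')/m}$. For a standard normal variable $g$ and $x\ge0$, we have $e^{-\sqrt x}=\mathbb Ee^{-x/(2g^2)}$. Hence

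$$E(\mu)\le\mathbb E\,p\big(e^{-\rho^2/(2mg^2)}\big)^2+\frac1K\sum_jw_j^2 .$$

Since $1-\varepsilon\ge e^{-2\varepsilon}$, the argument of $p$ can exceed $1-\varepsilon$ only if $g^2>\rho^2/(4\varepsilon m)=A$. This has probability at most $2e^{-A/2}$. Therefore

$$E(\mu)\le2e^{-A/2}+4e^{-2A}+e^{-m}\le7e^{-A/2}.$$

As $A\ge\delta^{2/3}\ell^{1/3}/14$, part (b) follows for large $n$.

**(c)** For the lower bound, apply (b) with $\delta=\varepsilon\ell$, where $\varepsilon$ is a constant so small that $c\,\varepsilon^{2/3}>\varepsilon$.

For the upper bound, fix a small constant $\varepsilon>0$. If $\mathrm{Div}(X)\ge n^\varepsilon$, the ratio is at most $n^{1-\varepsilon}$ by (7). Otherwise (a) gives $\mathrm{Mag}(X)\le n^{C(2\varepsilon)^{2/3}}\le n^{1/2}$ for large $n$. ∎

### Proof of Theorem 6

Write $\Sigma w=\sum_iw_i$ and $f(w)=2\Sigma w-w^T\zeta w$. Optimizing over rescalings of $w$ shows that $f$ has maximum $\mathrm{Mag}(X)$ on $\mathbb R^n$, and maximum $d=\mathrm{Div}(X)$ on $w\ge0$. The unconstrained maximizer $\zeta^{-1}\mathbf 1$ is unique. So the two maxima agree exactly when it is nonnegative.

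Let $w^*$ be the maximizer on $w\ge0$. Then $(\zeta w^*)_i=1$ wherever $w_i^*>0$. Hence $w_i^*\le1$ and $\Sigma w^*=w^{*T}\zeta w^*=d$.

Consider one step from $w>0$. Put $g=\zeta w$ and $w_i'=w_i/g_i$. The inequality $2/(g_ig_j)\le g_i^{-2}+g_j^{-2}$ gives $w'^T\zeta w'\le\Sigma w'$. The inequality $1/g_i\ge2-g_i$ gives $\Sigma w'\ge f(w)$. Together,

$$f(w)\le\Sigma w'\le f(w')\le d.\tag{8}$$

This proves monotonicity and the upper bound.

Let $\Phi(w)=\sum_i\big(w_i^*\log(w_i^*/w_i)-w_i^*+w_i\big)$, which is nonnegative. Using $\log g_i\le g_i-1$ and $2w^{*T}\zeta w\le d+w^T\zeta w$,

$$\Phi(w)-\Phi(w')=-\sum_iw_i^*\log g_i+\Sigma w-\Sigma w'\ge\frac{d+f(w)}2-\Sigma w' .$$

With (8), this gives

$$d-\Sigma w'\le2\big(\Phi(w)-\Phi(w')\big)+f(w')-f(w).$$

Sum this over the steps from $w^{(1)}$ to $w^{(k)}$. We have $w_i^{(1)}\ge1/n$ and $0\le\Sigma w^{(1)}\le f(w^{(1)})\le d$, so $\Phi(w^{(1)})\le d\log n$. By monotonicity, $(k-1)(d-m_k)\le2d\log n+d$. ∎

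### Proof of Corollary 7

**(a)** Draw $m=\lceil\mathrm{Div}(X)\rceil$ independent points from a probability measure of least energy on $X$. Their empirical measure has expected energy at most $1/m+1/\mathrm{Div}(X)\le2/\mathrm{Div}(X)$. So some outcome $S$ has $\mathrm{Mag}(S)\ge\mathrm{Div}(X)/2$.

Moving each point of $X$ to its nearest point in $S_1$ changes distances by at most $2$. This multiplies the energy of a probability measure by at most $e^2$, so $\mathrm{Mag}(S_1)\ge e^{-2}\mathrm{Div}(X)$. Both claims now follow from Theorem 2.

**(b)** Take the set of Theorem 3 and apply part (c) of that theorem. Its magnitude is at most $V(B_R)$, which depends only on $D$. By comparing volumes, $S_1$ has at most $(2R+1)^D$ points, and this is at most $n^{1/D}$ for large $n$. ∎

### Proof of Corollary 8

The first claim follows from Theorem 2. A nonnegative submodular function is subadditive. For the set $X$ of Theorem 3, part (b) of that theorem therefore gives

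$$L_DM\le\mathrm{Mag}(X)\le f(X)\le\frac D2\,AM .\qquad∎$$
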